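# The spectrum of a trained weight matrix encodes the test error: an exact law for two-layer networks under noisy SGD in the log-concave regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that hard classification problems push the spectra of trained weight matrices away from the Marčenko–Pastur (MP) law, and that these spectra can be used to judge a network without data. We establish both effects in a nonlinear model. It is a two-layer network in mean-field scaling, with a smooth activation and fixed output weights. It is trained to equilibrium on isotropic Gaussian mixtures by multi-pass SGD with weight decay and added Gaussian noise. Sample size, dimension and width grow proportionally, and the slope of the loss stays below an explicit constant that makes the equilibrium log-concave.

We find the bulk spectrum of the trained weights. It is the MP law freely multiplied by the inverse of a shifted free compound Poisson law, whose jumps are determined by the network's response to a *test* point. For binary classification with a leaky softplus activation, we invert this relation: a function of the final eigenvalues and the hyperparameters consistently estimates the test error. This holds with cross-entropy for mixtures with a bounded number of clusters, and with a smoothed hinge loss for a nonparametric class of tasks. No training data, test data or initial weights are used. The limit laws have compact support, and we prove no rate for the estimator.

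**Keywords:** Weight matrices, Random matrix theory, Classification difficulty, Cavity method, Early stopping

## 1. Introduction

At initialization, the spectrum of a large weight matrix follows the MP law. Martin and Mahoney (2021) documented how training deforms it, and Martin, Peng and Mahoney (2021) used the deformation to rank pretrained networks without data. Meng and Yao (2021) traced the deformation to the difficulty of the task. In their experiments on Gaussian mixtures, the bulk moves from a heavy-tailed shape back to the MP law as the signal-to-noise ratio (SNR) grows. They proposed to regard the spectrum as an encoder of information about training, and built on this an early stopping rule that needs no test set.

This raises two questions. What law replaces the MP law after training? Does it determine how well the network classifies new data?

Several theories address parts of these questions. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) obtain heavy tails for the law of the SGD iterates. At proportional width, one large gradient step creates a spike (Ba et al., 2022), while gradient descent with small steps in the kernel parametrization preserves the bulk (Wang et al., 2023). Lauditi et al. (2026) follow outliers by dynamical mean-field theory, and Coeurdoux et al. (2026) relate a transient outlier to early stopping in a solvable model.

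Fully trained spectra are known for quadratic and diagonal networks in teacher–student regression (Erba et al., 2025; Defilippis et al., 2025). The latter paper also decomposes the risk using the eigenvalues of the teacher. Hodgkinson et al. (2025) propose a parametric family of trained spectra. Wilson et al. (2026) compute a marginal likelihood from the spectrum of an interpolating last layer and find empirically that it correlates with accuracy. None of these works recovers the test error of an unknown classification task from the eigenvalues of the trained matrix.

We answer both questions for the model of Section 2. It has two layers, a smooth activation, fixed output weights and isotropic Gaussian noise in the inputs, and it is trained by noisy SGD under a log-concavity condition. Our contributions are the following.

1. We find the bulk spectrum of the trained weights, for any fixed number of classes and any labelling rule (Theorem 1). The network is not linearized, and the training set is reused until equilibrium.
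2. We derive the effect of difficulty (Proposition 1). With cross-entropy and $\sigma''>0$, the bulk stays away from the MP law. Its distance from that law at equilibrium is bounded by a measure of difficulty that vanishes at high SNR.
3. For binary tasks and a leaky softplus activation, we prove that the eigenvalues of the final matrix determine the test error (Theorem 2). We treat cross-entropy on finite mixtures and a smoothed hinge loss on a nonparametric class. This yields a data-free rule that selects the best of finitely many training stages.

The proof uses the cavity method (Mézard, 1989; El Karoui et al., 2013), applied to the equilibrium of mean-field Langevin dynamics (Mei et al., 2018; Hu et al., 2021). The resolvent form that we obtain for the covariance of a neuron is the one predicted by adaptive TAP theory (Opper and Winther, 2001). Sáenz and Sur (2026) give a rigorous leave-one-out analysis of posterior marginals in generalized linear models. The additional difficulty here is that the potential felt by a neuron depends on the law of all neurons, so adding one sample changes the force exerted by every other sample.

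Sections 2–4 give the model and the results. The proofs are in the appendices.

## 2. The Model

### 2.1 Gaussian data sets

The training set consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with
$$x=\mu+g,\qquad g\sim\mathcal N(0,I_d),\qquad |\mu|\le R .$$
The centre $\mu$ is random and independent of $g$. The label $y$ takes values in a fixed finite set. Its joint law with $(\mu,g)$ is arbitrary and may depend on $d$. The model of Meng and Yao is the case $\mu=\mu_y$. Classes with several clusters, noisy labels and labels given by a teacher network are also covered.

Write $z=x/\sqrt d$, and let $Z$ be the $n\times d$ matrix with rows $z_i$.

### 2.2 Structure of the network

The hidden layer has $K\ge1$ blocks of $N$ neurons. Block $k$ has weight matrix $W_k\in\mathbb R^{N\times d}$ with rows $w_{kj}$. Its output and mean pre-activation are
$$f_k(x)=\frac1N\sum_{j=1}^N\sigma(w_{kj}\cdot z),\qquad \xi_k(x)=\frac1N\sum_{j=1}^N w_{kj}\cdot z .$$
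Fixed output weights and biases are absorbed in the loss $\ell(y,f)$, $f\in\mathbb R^K$. One may use a block for each class, or a single block for a binary task.

**Assumption 1.** The activation $\sigma$ is $C^2$, with $\sigma'$ and $\sigma''$ bounded. Each $\ell(y,\cdot)$ is nonnegative, convex and $C^2$, with a bounded gradient and a bounded, uniformly continuous Hessian. As $d\to\infty$, the quantities $\sigma,\ell,K,R$ are fixed, $n/d\to\alpha\in(0,\infty)$ and $d/N\to c\in(0,\infty)$.

**Assumption 2.** With $\theta=\sup|\sigma''|\cdot\sup_{y,f,k}|\partial_k\ell(y,f)|$,
$$\theta\,\bigl(1+(1+R)\sqrt\alpha\bigr)^2<1 .$$

Assumption 2 limits the slope of the loss and leaves its curvature free.

### 2.3 Optimization methodology

Start from independent $\mathcal N(0,1)$ weights and iterate
$$W^{t+1}=(1-\eta)W^t-\eta\,\frac{nN}{n_b}\sum_{i\in I_t}\nabla_W\,\ell(y_i,f(x_i))+\sqrt{2\eta}\;\Xi^t. \tag{1}$$
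The mini-batch $I_t$ consists of $n_b\le n$ indices drawn uniformly with replacement, and $\Xi^t$ has independent $\mathcal N(0,1)$ entries. We run $t$ steps, where $\eta n/n_b\to0$ and $\eta t\to\infty$ as $d\to\infty$. Iteration (1) discretizes the Langevin diffusion with equilibrium
$$\pi(dW)\propto e^{-\mathcal H(W)}dW,\qquad \mathcal H(W)=\tfrac12\|W\|_F^2+N\sum_i\ell(y_i,f(x_i)).$$

Let $\nu_k$ be the empirical spectral distribution (ESD) of $W_k^TW_k/N$ at the end of training. A *test law* is a law over a fresh pair $(x,y)$, given the training set and the weights. We write $\operatorname{dist}$ for the bounded-Lipschitz distance, $\mathsf N$ for a standard normal variable, and $\sigma_v(m)=\mathbb E\,\sigma(m+\sqrt v\,\mathsf N)$.

## 3. Results on the Spectrum

### 3.1 The law of the bulk

The contribution of one sample is described by a $K$-dimensional problem. Below, $\sigma$ acts on vectors coordinatewise.

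**Lemma 1.** *Let Assumption 1 hold, let $V=\operatorname{diag}(v_1,\dots,v_K)\succ0$, and let $0\preceq Q\preceq V$. For each label $y$ and each $\xi\in\mathbb R^K$ there is a unique pair $b,u\in\mathbb R^K$ such that*
$$p(dh)\propto e^{b\cdot\sigma(h)}\,\mathcal N(\xi-Qu,V)(dh),\qquad b=-\nabla\ell\bigl(y,\mathbb E_p\sigma(h)\bigr),\qquad u_k=b_k\,\mathbb E_p\sigma'(h_k). \tag{2}$$
*The pair is bounded and continuous in $(\xi,V,Q)$.*

The measure $p$ will be the law of the pre-activations on a training point whose mean pre-activation, had the point been left out, would have been $\xi$. Define
$$D_k(y,\xi)=-\,b_k\,\frac{\operatorname{Cov}_p(\sigma'(h_k),h_k)}{\operatorname{Var}_p(h_k)} . \tag{3}$$
The ratio is a weighted average of $\sigma''$, so $|D_k|\le\theta$. For $K=1$ we also define
$$r=\frac{\operatorname{Cov}_p(\sigma(h),h)}{\operatorname{Var}_p(h)},\qquad \varsigma=\operatorname{Var}_p(\sigma(h)-rh),\qquad T(y,\xi)=D+\frac{r^2\ell''}{1+\varsigma\ell''},$$
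where $\ell''$ is evaluated at $(y,\mathbb E_p\sigma)$. The function $T$ is bounded, and $T\ge-\theta$.

Let $\Pi$ be a compactly supported law on $[-\theta,\infty)$. Write $\mathrm{CP}_\alpha(\Pi)$ for the free compound Poisson law with rate $\alpha$ and jump law $\Pi$ (Appendix A). Let $H(\Pi)$ be its image under $t\mapsto1/(1+t)$, let $\mathfrak s(\Pi)$ be the mean of $H(\Pi)$, and set
$$\Psi(\Pi)=\mathrm{MP}_c\boxtimes H(\Pi).$$
Thus $\Psi(\Pi)$ is the generalized MP law with population spectrum $H(\Pi)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are bounded matrices $V\succeq I/2$ and $Q$ as in Lemma 1, depending only on the training set, with the following properties. Let $\Pi_k$ be the test law of $D_k(y,\xi(x))$. Then, in probability:*

*(i) $\operatorname{dist}\bigl(\nu_k,\Psi(\Pi_k)\bigr)\to0$.*

*(ii) $f_k(x)-\sigma_{v_k}(\xi_k(x))\to0$ for a test point $x$.*

*(iii) $v_k-\mathfrak s(\Pi_k)\to0$. If $K=1$, then also $v-Q-\mathfrak s(\text{test law of }T)\to0$.*

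*The same holds if $W$ is drawn from $\pi$.*

The matrices $V$ and $Q$ are defined in (B.2).

**Remark 1.** The two equations in Appendix A combine into one. For $\operatorname{Im}\zeta>0$, put $\mathfrak m=\int\frac{t}{\zeta-t}\,\Psi(\Pi)(dt)$ and $s=\zeta\mathfrak m/(1+c\mathfrak m)$. Then
$$1+\mathfrak m=s+\alpha\int\frac{sD}{1+sD}\,\Pi(dD).$$
Without the integral, this is the equation of the MP law.

**Remark 2.** The neurons of block $k$ behave like independent vectors with covariance close to $(I+\sum_iD_{ik}z_iz_i^T)^{-1}$. Take a convex $\sigma$, one block per class, and cross-entropy. Samples of class $k$ then stretch the spectrum of $W_k$, and samples of other classes compress it. A confidently and correctly classified sample has $b\approx0$ and leaves almost no trace.

### 3.2 Impact of the classification difficulty

We measure difficulty by the best trade-off between the size of a shift of the neurons and the resulting loss:
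$$\mathcal D=\inf_{\omega_1,\dots,\omega_K\in\mathbb R^d}\Bigl\{\tfrac12\sum_k|\omega_k|^2+\alpha\,\mathbb E\,\ell\bigl(y,(\sigma_1(\omega_k\cdot x))_{k\le K}\bigr)\Bigr\}.$$
Write $\sqrt\nu$ for the image of $\nu$ under the square root, and $\mathcal W_2$ for the Wasserstein distance.

**Proposition 1.** *(i) Let Assumptions 1 and 2 hold, with $\sigma''>0$ and $\nabla\ell$ nowhere zero. There is $\delta>0$ such that, with probability tending to one, some $\nu_k$ is at distance at least $\delta$ from every rescaling of $\mathrm{MP}_c$.*

*(ii) Under Assumption 1 alone, if $W$ is drawn from $\pi$, then $\mathbb E\,\mathcal W_2^2(\sqrt{\nu_k},\sqrt{\mathrm{MP}_c})\le2\mathcal D+o(1)$.*

For example, take the equiangular means $\mu_k=t\,e_k$ of Meng and Yao, where $e_k\cdot e_l<0$ for $k\ne l$. Use the softplus activation and a multiple of cross-entropy with $\theta(1+\sqrt\alpha)^2<1$. For small $t$, part (i) applies and the bulk is deformed. For large $t$, the choice $\omega_k=t^{-1/2}e_k$ shows that $\mathcal D\to0$. With the same hyperparameters, the equilibrium bulk therefore returns to the MP law as the SNR grows.

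The map $\Psi$ is injective (Appendix A), so $\Pi_k$ can be read from the limiting spectrum. For margin losses, its mass on the negative half-line has a direct meaning.

**Proposition 2.** *Let Assumptions 1 and 2 hold with $K\ge2$ classes, $\sigma''>0$, and $\ell(y,f)=\sum_{l\ne y}\psi(\kappa-f_y+f_l)$, where $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. Suppose that $\nu_k$ and the test law of $(y,f(x))$ converge in probability to $\nu_k^\infty$ and $P_\infty$. Then*
$$\bigl[\Psi^{-1}(\nu_k^\infty)\bigr]\bigl((-\infty,0)\bigr)=P_\infty\Bigl(y=k,\ f_k-\max_{l\ne k}f_l<\kappa\Bigr).$$

This is a spectral counterpart of the relation between support vectors and leave-one-out errors (Vapnik, 1998).

## 4. Spectral Criterion

### 4.1 The test error as a function of the eigenvalues

Recovering the test error requires more than the injectivity of $\Psi$. The function $D$ is close to zero both for confident successes and for confident mistakes, since both lie where $\sigma$ is almost linear. Moreover, $Q$ depends on the unknown task.

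Let $K=1$, $y\in\{\pm1\}$ and $\sigma(h)=ah+\log(1+e^h)$ with $a>0$. Fix $f_0\in\mathbb R$ and $\lambda,\gamma>0$. The network predicts the sign of $f(x)-f_0$. Its test error is
$$\mathrm{Err}=\mathbb P\bigl(y(f(x)-f_0)\le0\mid W\bigr).$$
We consider two settings. In both, $\theta=\lambda\gamma/4$.

**(CE)** The loss is $\ell=\lambda\log(1+e^{-\gamma y(f-f_0)})$. The centre $\mu$ takes at most $J$ values, for a fixed $J$, and $(\mu,y)$ is independent of $g$.

**(H)** The loss is $\ell=\lambda\psi(1-\gamma y(f-f_0))$, where $\psi(s)=s-\arctan s$ for $s\ge0$ and $\psi(s)=0$ otherwise. There is a deterministic orthogonal projection $P_\perp$ of rank $d-o(d)$ such that $P_\perp g$ is independent of $(\mu,\,y,\,g-P_\perp g)$.

Setting (H) allows any law of centres in the ball of radius $R$. It also allows any labelling rule that uses the centre and $o(d)$ directions of the input.

**Theorem 2.** *Let Assumptions 1 and 2 hold in setting (CE) or (H). There is a weakly continuous function $\mathcal E$ on probability measures on $[0,\infty)$ such that, for every sequence of tasks in that setting,*
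$$\mathcal E(\nu)-\mathrm{Err}\longrightarrow0\quad\text{in probability}.$$
*The function depends only on the setting, on $a,f_0,\lambda,\gamma,\alpha,c,R$, and on $J$ in setting (CE).*

The centres, their weights, the SNR and the label noise are all unknown to $\mathcal E$.

**Remark 3.** The proof constructs a compact set of admissible test laws. A consistent estimator is obtained by choosing the one whose predicted spectrum is nearest to $\nu$ and reporting its error. Identification uses the behaviour of $\Pi$ near zero, so this procedure may be badly conditioned at practical sizes.

### 4.2 Early stopping

Consider a schedule with a fixed number of stages. Stage $s$ has parameters $(\lambda_s,\gamma_s)$, starts from the weights of the preceding stage, and runs (1) as in Section 2.3. Let $\nu^{(s)}$, $\mathrm{Err}_s$ and $\mathcal E_s$ be its final spectrum, its test error and its function from Theorem 2.

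**Spectral criterion.** Keep the weights of the stage $\hat s$ that minimizes $\mathcal E_s(\nu^{(s)})$.

**Corollary 1.** *If every stage satisfies the hypotheses of Theorem 2, then $\mathrm{Err}_{\hat s}-\min_s\mathrm{Err}_s\to0$ in probability.*

## 5. Conclusion

In this model the trained bulk is an explicit transform of the network's behaviour on unseen data. For the binary tasks of Theorem 2, it determines the test error. This gives a precise meaning to the view of the spectrum as an information encoder.

The results do not cover ReLU, deep networks, trained output weights or training without added noise. Under Assumption 2 the limit laws have compact support, so we obtain deformed bulks and no power laws. The law $\Psi(\Pi)$ would have unbounded support if the lower edge of $\mathrm{CP}_\alpha(\Pi)$ reached $-1$. Whether Theorem 1 remains valid up to that point is open.

## Appendix A. Preliminaries on RMT and Log-Concave Measures

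Constants $C$ do not depend on $d$ or on the task. The matrix of centres has Frobenius norm at most $R\sqrt n$, so $\|Z\|\le1+(1+R)\sqrt\alpha+o_P(1)$. Fix $R_0>1+(1+R)\sqrt\alpha$ with $\lambda_0:=1-\theta R_0^2>0$. Except in Proposition 1(ii), we work on the event $\{\|Z\|\le R_0\}$, whose probability tends to one.

### A.1 Two Marčenko–Pastur theorems

**Weighted sums** (Silverstein and Bai, 1995). Let $Z_0$ be $n\times d$ with independent $\mathcal N(0,1/d)$ entries. Let $\mathbf D$ be deterministic, diagonal and bounded, with ESD tending to $\Pi$. Then the ESD of $Z_0^T\mathbf DZ_0$ tends almost surely to $\mathrm{CP}_\alpha(\Pi)$. This law has free cumulants $\alpha\int D^j\,d\Pi$, and its Cauchy transform $\mathfrak g(\zeta)$ solves
$$\zeta=\frac1{\mathfrak g}+\alpha\int\frac{D}{1-D\mathfrak g}\,d\Pi .$$
Since $\|Z_0\|\to1+\sqrt\alpha$, its support lies above $-\theta(1+\sqrt\alpha)^2>-1$ when $\Pi$ lives on $[-\theta,\infty)$.

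**Independent rows** (Bai and Zhou, 2008, Theorem 1.1). Let $X_1,\dots,X_N\in\mathbb R^d$ be i.i.d. and centred, with a covariance of bounded norm whose ESD tends to $H$. Suppose that $\operatorname{Var}(X_1^TAX_1)=o(d^2)$ for all deterministic $A$ of bounded norm. Then the ESD of $N^{-1}\sum X_jX_j^T$ tends almost surely to $\mathrm{MP}_c\boxtimes H$, whose Stieltjes transform solves
$$m(\zeta)=\int\frac{dH(t)}{t(1-c-c\zeta m(\zeta))-\zeta}.$$

The $j$th moment of $\mathrm{MP}_c\boxtimes H$ is the $j$th moment of $H$ plus a polynomial in its lower moments. Moments and free cumulants are related in the same triangular way. Hence $\Psi$ is continuous and injective on laws supported in a fixed compact subset of $[-\theta,\infty)$, and $\mathfrak s$ is continuous there.

Our diagonal matrices depend on $Z$. We handle this with the concentration argument of Guionnet and Zeitouni (2000).

**Lemma A.1.** *Uniformly over diagonal matrices with $\|\mathbf D\|\le C$,*
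$$\operatorname{dist}\bigl(\mathrm{ESD}(Z^T\mathbf DZ),\ \mathrm{CP}_\alpha(\mathrm{ESD}(\mathbf D))\bigr)=o_P(1).$$

*Proof.* Removing the centres changes $Z^T\mathbf DZ$ by $O(1)$ in Frobenius norm, so we may use $Z_0$. All spectra lie in a fixed interval, so it suffices to test against one Lipschitz function $\varphi$.

On $\{\|Z_0\|\le R_0\}$, the Hoffman–Wielandt inequality shows that $d^{-1}\operatorname{tr}\varphi(Z_0^T\mathbf DZ_0)$ is a $(C/d)$-Lipschitz function of the standard Gaussian matrix $\sqrt dZ_0$. Extend it with the same Lipschitz constant. It deviates from its median by $\delta$ with probability at most $2e^{-\delta^2d^2/C}$. By the theorem on weighted sums, applied along subsequences, the median has the asserted value up to $o(1)$, uniformly in $\mathbf D$.

Take a union bound over a $\delta$-grid of diagonal matrices, which has $e^{O(n)}$ points. Rounding to the grid changes the matrix by at most $\delta R_0^2$ in operator norm. ∎

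### A.2 Strongly log-concave measures

Call $\rho\propto e^{-\mathcal V}$ *regular* if $\lambda_0I\preceq\nabla^2\mathcal V\preceq2I$. Such a measure satisfies (Bakry et al., 2014)
$$\operatorname{Var}_\rho\varphi\le\lambda_0^{-1}\mathbb E_\rho|\nabla\varphi|^2,\qquad \mathbb E_\rho e^{\varphi-\mathbb E_\rho\varphi}\le e^{\operatorname{Lip}(\varphi)^2/2\lambda_0},\qquad \mathcal W_2^2(\rho',\rho)\le2\lambda_0^{-1}\mathrm{KL}(\rho'\|\rho).$$
Its covariance is at least $I/2$, by the Cramér–Rao inequality.

If $Y$ is a $C$-Lipschitz vector function of $w\sim\rho$, the first inequality gives $\|\operatorname{Cov}(Y)\|\le C$. By Cauchy–Schwarz, every random vector $X$ on the same probability space then satisfies
$$\|\operatorname{Cov}(Y,X)\|_F\le C\,(\mathbb E|X|^2)^{1/2}. \tag{A.1}$$

## Appendix B. Technical Proofs

### B.1 Proof of Lemma 1

The right sides of the equations for $b$ and $u$ are continuous and map a suitable box into itself. Brouwer's theorem gives a solution. Integration by parts gives
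$$\mathbb E_ph=\xi+(V-Q)u. \tag{B.1}$$
For two solutions, with differences denoted by $\Delta$, it follows that
$$\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)=\Delta b\cdot\Delta\mathbb E\sigma-\Delta u^T(Q-QV^{-1}Q)\Delta u\le0 .$$
Here we used the convexity of $\ell$ and $0\preceq Q\preceq V$. Thus $p=p'$, and so $(b,u)=(b',u')$. Uniqueness and boundedness imply continuity. ∎

### B.2 Reduction to independent neurons

For $w=(w_1,\dots,w_K)\in\mathbb R^{Kd}$, let $S(w)=(\sigma(w_k\cdot z_i))_{i,k}\in\mathbb R^{nK}$. This map is $C$-Lipschitz. Put $L(F)=\sum_i\ell(y_i,F_i)$, and for $\beta\in\mathbb R^{nK}$ put
$$\rho_\beta(dw)\propto e^{-|w|^2/2+\beta\cdot S(w)}dw,\qquad F(\beta)=\mathbb E_{\rho_\beta}S .$$

**Lemma B.1.** *The equation $\beta=-\nabla L(F(\beta))$ has a unique solution, and $\rho=\rho_\beta$ is regular. For any $\beta'$, with residual $\varepsilon=\beta'+\nabla L(F(\beta'))$,*
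$$\mathcal W_2(\rho_{\beta'},\rho)+|\beta'-\beta|\le C|\varepsilon| .$$

*Proof.* Brouwer's theorem gives a solution. It is regular because $\|\nabla^2(\beta\cdot S)\|\le\theta R_0^2$. Write $F=F(\beta)$ and $F'=F(\beta')$. By the transport inequality and the convexity of $L$,
$$\tfrac{\lambda_0}2\mathcal W_2^2\le \mathrm{KL}(\rho_{\beta'}\|\rho)+\mathrm{KL}(\rho\|\rho_{\beta'})=(\beta'-\beta)\cdot(F'-F)\le\varepsilon\cdot(F'-F)\le C|\varepsilon|\,\mathcal W_2 .$$
Finally, $|\beta'-\beta|\le|\varepsilon|+C|F'-F|$. The case $\varepsilon=0$ gives uniqueness. ∎

The measure $\rho$ is a product over the blocks. Denote its averages by $\langle\cdot\rangle$, its mean by $\bar w$ and its covariance by $\Sigma=\operatorname{diag}(\Sigma_k)$. Put
$$A=\operatorname{Cov}(S),\quad B=\operatorname{Cov}(S,w),\quad\Lambda=\nabla^2L(F),\quad M=\Lambda^{1/2}(I+\Lambda^{1/2}A\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$
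All have bounded operator norm. Moreover $M=\Lambda(I-AM)$ and $MAM\preceq M$. Using $d\times d$ blocks, define
$$v_k=d^{-1}\operatorname{tr}\Sigma_k,\qquad Q_{kl}=d^{-1}\operatorname{tr}\,(B^TMB)_{kl}. \tag{B.2}$$
For any vector $e$, Cauchy–Schwarz gives
$$e^TB^TMBe=\operatorname{Cov}\bigl((MBe)\cdot S,\ e\cdot w\bigr)\le(e^TB^TMBe)^{1/2}(e^T\Sigma e)^{1/2}.$$
Hence $0\preceq Q\preceq V$, while $1/2\le v_k\le1/\lambda_0$. Outside the event $\{\|Z\|\le R_0\}$, set $V=I$, $Q=0$ and $\bar w=0$.

Let $\boldsymbol\beta_k=\operatorname{diag}(\beta_{ik})_i$. Integration by parts gives
$$\bar w_k=Z^T\boldsymbol\beta_k\langle\sigma'(Zw_k)\rangle,\qquad \Sigma_k=I+Z^T\operatorname{Cov}\bigl(\boldsymbol\beta_k\sigma'(Zw_k),w_k\bigr). \tag{B.3}$$
In particular $|\bar w|\le C\sqrt d$.

The next lemma combines a synchronous coupling, as in Dalalyan and Karagulyan (2019), with an entropy comparison of the kind used by Nitanda (2024).

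**Lemma B.2.** *Given the data, suppose $\mathbb E\|W^0\|_F^2\le Cd^2$. The output $W$ of (1), and also $W\sim\pi$, can be coupled with $\tilde W\sim\rho^{\otimes N}$ so that $\mathbb E\|W-\tilde W\|_F^2=o(d^2)$.*

*Proof.* Let $\hat F=N^{-1}\sum_jS(w_{1j},\dots,w_{Kj})$, so that $\mathcal H=\|W\|_F^2/2+NL(\hat F)$. The Hessian of $\mathcal H$ is the sum of $I$, a bounded positive semidefinite matrix, and a matrix of norm at most $\theta R_0^2$. Thus $\lambda_0I\preceq\nabla^2\mathcal H\preceq CI$, and a gradient step contracts distances by the factor $1-\lambda_0\eta$.

Drive (1) and a stationary Langevin diffusion by the same Brownian motion. Since $\mathbb E_\pi\|\nabla\mathcal H\|^2=\mathbb E_\pi\Delta\mathcal H\le Cd^2$, freezing the drift of the diffusion for one step costs $C\eta^{3/2}d$ in $L^2$. The mini-batch error in one step is conditionally centred and has variance at most $C\eta^2d^2n/n_b$. The mean squared distance $\delta_t$ therefore satisfies
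$$\delta_{t+1}\le(1-\lambda_0\eta)\delta_t+C\eta^2d^2n/n_b .$$

Next, $\pi\propto e^{-N\mathcal B}\rho^{\otimes N}$, where
$$0\le\mathcal B=L(\hat F)-L(F)-\nabla L(F)\cdot(\hat F-F)\le C|\hat F-F|^2 .$$
Jensen's inequality gives $\mathrm{KL}(\pi\|\rho^{\otimes N})\le N\,\mathbb E_{\rho^{\otimes N}}\mathcal B\le C\operatorname{tr}A\le Cn$. Hence $\mathcal W_2^2(\pi,\rho^{\otimes N})\le Cn$. This also shows that $\delta_0\le Cd^2$, so $\delta_t\le Cd^2(e^{-\lambda_0\eta t}+\eta n/n_b)=o(d^2)$. ∎

By the Hoffman–Wielandt inequality for singular values, we may replace $W$ by $\tilde W$ in $\nu_k$. Centring its rows is a rank-one change. The Poincaré inequality bounds the variance of quadratic forms in a centred row by $Cd$. The theorem of Bai and Zhou, applied along subsequences, now gives
$$\operatorname{dist}\bigl(\nu_k,\ \mathrm{MP}_c\boxtimes\mathrm{ESD}(\Sigma_k)\bigr)=o_P(1). \tag{B.4}$$
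For a test point, $\mathbb E\,zz^T\preceq CI/d$. The coupling and the law of large numbers therefore give
$$\xi_k(x)=z\cdot\bar w_k+o_P(1),\qquad f_k(x)=\langle\sigma(z\cdot w_k)\rangle+o_P(1). \tag{B.5}$$
From now on we use $\xi=(z\cdot\bar w_k)_k$ for a test point. Its test law satisfies $\mathbb E\,e^{|\xi|^2/C}\le2$. By continuity, this replacement changes the test laws of $D_k$ and $T$ by $o_P(1)$.

### B.3 Random projections

The following lemma adapts the two-copy argument of Hall and Li (1993).

**Lemma B.3.** *Let $\rho$ be any regular measure on $\mathbb R^{Kd}$. Let $U_1,\dots,U_s$ take values in $\mathbb R^d$, with $s$ fixed, and let $Y$ take values in a space of dimension $O(d)$. Suppose these maps are $C$-Lipschitz and centred under $\rho$, and that they and $\rho$ are independent of $z$. Put $\zeta=(z\cdot U_j)_{j\le s}$, and let $\zeta^*$ be centred Gaussian with covariances $\langle U_j\cdot U_l\rangle/d$.*

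*Let $\mathcal G$ be a family of $C^1$ functions with a common bound $|G(t)|+|\nabla G(t)|\le Ce^{C|t|}$, relatively compact for local $C^1$ convergence. Then, uniformly in $G\in\mathcal G$,*
$$\langle G(\zeta)\rangle=\mathbb EG(\zeta^*)+o_P(1),\qquad \bigl|\langle YG(\zeta)\rangle-\langle Y\zeta^T\rangle\,\mathbb E\nabla G(\zeta^*)\bigr|=o_P(1).$$

*Proof.* First let $G$ be a Fourier character, so that $G(\zeta)=e^{\mathrm i z\cdot U}$ for a linear combination $U$ of the $U_j$. The variable $\mu\cdot U/\sqrt d$ is $O(d^{-1/2})$ in $L^2(\rho)$. By (A.1) we may thus take $z=g/\sqrt d$.

Put $\tau=\langle|U|^2\rangle/d$ and
$$\chi=e^{\mathrm iz\cdot U}-e^{-\tau/2}(1+\mathrm iz\cdot U).$$
The two errors are $\langle\chi\rangle$ and $\langle Y\chi\rangle$. Let primes denote an independent copy of $w$, and put $a_1=|U|^2/d-\tau$, $a_2=|U'|^2/d-\tau$ and $a_3=U\cdot U'/d$. Gaussian integration gives
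$$\mathbb E_z\,\chi\overline{\chi'}=e^{-\tau}\Bigl[e^{a_3-a_1/2-a_2/2}-(1+a_3)\bigl(e^{-a_1/2}+e^{-a_2/2}-1\bigr)\Bigr].$$
The constant and linear terms cancel, and the expression is bounded by $C(1+|a_3|)$. Its modulus is therefore at most $C(a_1^2+a_2^2+a_3^2)$.

Concentration of $|U|$, and of $U\cdot U'$ given $U'$, gives $\langle a_j^4\rangle\le C/d^2$. Also $\langle(Y\cdot Y')^2\rangle=\|\operatorname{Cov}Y\|_F^2\le Cd$. By Cauchy–Schwarz,
$$\mathbb E_z|\langle\chi\rangle|^2\le C/d,\qquad \mathbb E_z|\langle Y\chi\rangle|^2=\bigl\langle (Y\cdot Y')\,\mathbb E_z\chi\overline{\chi'}\bigr\rangle\le C/\sqrt d .$$

For general $G$, put $\|G\|_*=\sup_te^{-|t|^{3/2}}(|G(t)|+|\nabla G(t)|)$. Both errors are linear in $G$. On $\{|z|\le2\}$ they are at most $C\|G\|_*$, by (A.1) and the sub-Gaussian tails of $\zeta$ and $\zeta^*$.

The family $\mathcal G$ is totally bounded in this norm. Each member is a limit of trigonometric polynomials: cut it off smoothly, extend it with a large period, and take Fejér sums. The claim for characters thus implies the lemma. ∎

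### B.4 Adding one sample

A superscript $(i)$ denotes an object built without sample $i$. Put $h_i=(z_i\cdot w_k)_k$ and $\xi_i=(z_i\cdot\bar w_k^{(i)})_k$. Note that $\xi_i=O_P(1)$. Let $b_i,u_i,p_i$ solve (2) at $(y_i,\xi_i,V^{(i)},Q^{(i)})$.

Call $\varphi$ *admissible* if it is a polynomial of degree at most two in the variables $h_k,\sigma(h_k),\sigma'(h_k)$, with coefficients that are $O_P(1)$.

**Lemma B.4.** *(a) $|\bar w-\bar w^{(i)}|\le C$, and $(V,Q)-(V^{(i)},Q^{(i)})=o(1)$.*

*(b) $\beta_i=b_i+o_P(1)$, and $\langle\varphi(h_i)\rangle=\mathbb E_{p_i}\varphi+o_P(1)$ for admissible $\varphi$.*

*(c) If $\varphi$ is admissible and $\operatorname{Cov}_{p_i}(\varphi,h)=0$, then $|\operatorname{Cov}_\rho(Y,\varphi(h_i))|=o_P(1)$ for $Y=w$ and for $Y=S^{(i)}$.*

*Proof.* (a) Complete $\beta^{(i)}$ by a zero row. Its residual in the full problem has bounded norm, so $\mathcal W_2(\rho^{(i)},\rho)\le C$ by Lemma B.1. This bounds the change in $\bar w$ and in the common rows of $F$.

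Pad the smaller matrices with zeros. Applying (A.1) under an optimal coupling shows that $\Sigma,A,B$ change by $O(1)$ in Frobenius norm. By uniform continuity, $\Lambda$ changes by $o(\sqrt d)$. The identity
$$M-M'=(I-MA)(\Lambda-\Lambda')(I-A'M')-M(A-A')M' \tag{B.6}$$
gives the same bound for $M$. Taking normalized traces proves (a).

(b) Drop the index from $z_i,y_i,\xi_i,h_i,b_i,u_i,p_i$. In the rest of this proof, $S,F,L,A,B,\Lambda,M,V,Q$ refer to the other $n-1$ samples, and $\langle\cdot\rangle_0$ denotes averages under $\rho^{(i)}$. These objects are independent of $(z,y)$.

Put $U=B^TM(S-F)=(U_1,\dots,U_K)$ and $\tilde h_k=z\cdot U_k$. We apply Lemma B.3 to $\zeta=(h-\xi,\tilde h)$. For the associated Gaussian vector, $\operatorname{Cov}(h)=V$ and $\operatorname{Cov}(h,\tilde h)=Q$. Let
$$G\propto\exp\bigl(b\cdot\sigma(h)-u\cdot\tilde h\bigr),\qquad \mathbb EG(\zeta^*)=1 .$$
The factor $e^{-u\cdot\tilde h}$ shifts the Gaussian mean of $h$ by $-Qu$. Under the Gaussian law tilted by $G$, the vector $h$ therefore has law $p$. Hence $\mathbb E\nabla_hG=u$ and $\mathbb E\nabla_{\tilde h}G=-u$. The parameters of $G$ depend on $(z,y)$, but they are tight, so the uniformity in Lemma B.3 covers them.

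Write $u\otimes z=(u_1z,\dots,u_Kz)$. Consider the trial vector
$$\beta'=\bigl(\beta^{(i)}-MB(u\otimes z),\ b\bigr),$$
whose last entry is row $i$. Then $\rho_{\beta'}\propto G\rho^{(i)}$. Lemma B.3 gives $\langle G\rangle_0=1+o_P(1)$ and $\mathbb E_{\rho_{\beta'}}\sigma(h)=\mathbb E_p\sigma+o_P(1)$. By (2), row $i$ of the residual of $\beta'$ is $o_P(1)$.

For the other rows, Lemma B.3 gives, in Euclidean norm,
$$\mathbb E_{\rho_{\beta'}}S-F=\varrho+o_P(1),\qquad \varrho=(I-AM)B(u\otimes z).$$
Here $|\varrho|\le C$. Each coordinate of $\varrho$ is a bounded combination of $K$ inner products of $z$ with bounded vectors independent of $z$. Thus $\|\varrho\|_\infty=O_P(\sqrt{\log d/d})$. Uniform continuity of $\nabla^2\ell$ now yields
$$\nabla L(\mathbb E_{\rho_{\beta'}}S)-\nabla L(F)=\Lambda\varrho+o_P(1)=MB(u\otimes z)+o_P(1).$$
This cancels the correction made in $\beta'$. The whole residual has norm $o_P(1)$, and Lemma B.1 gives $|\beta-\beta'|=o_P(1)$.

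It follows that $d\rho/d\rho^{(i)}\propto Ge^X$, where $X$ is centred under $\rho^{(i)}$ and has Lipschitz constant $o_P(1)$. By sub-Gaussian concentration,
$$\bigl\|d\rho/d\rho^{(i)}-G\bigr\|_{L^4(\rho^{(i)})}=o_P(1). \tag{B.7}$$
Applying Lemma B.3 to $\varphi G$ proves (b).

(c) Subtract constants so that $\mathbb E_p\varphi=0$ and $\langle Y\rangle_0=0$. Then $|\langle Y\rangle|\le C$ and $\langle\varphi\rangle=o_P(1)$. By (A.1) and (B.7),
$$\operatorname{Cov}_\rho(Y,\varphi)=\langle Y\varphi G\rangle_0+o_P(1).$$
We have $\mathbb E\nabla_{\tilde h}(\varphi G)=-u\,\mathbb E_p\varphi=0$. Integration by parts under $p$ gives
$$\mathbb E\nabla_h(\varphi G)=V^{-1}\mathbb E_p[\varphi\,(h-\xi+Qu)]=0 .$$
The second assertion of Lemma B.3 finishes the proof. ∎

### B.5 Proof of Theorem 1

Write $X\approx X'$ if $\|X-X'\|_F=o_P(\sqrt d)$. Since the samples are exchangeable, this holds for matrices whose $i$th rows differ by a bounded quantity that is $o_P(1)$. Let $D_{ik},r_i,\varsigma_i,T_i$ be computed from $(b_i,p_i)$. Bold letters denote the corresponding diagonal matrices.

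**Step 1: the covariance of a neuron.** By (3), the function $b_{ik}\sigma'(h_k)+D_{ik}h_k$ is uncorrelated with $h$ under the product measure $p_i$. Lemma B.4 gives
$$\operatorname{Cov}\bigl(\boldsymbol\beta_k\sigma'(Zw_k),w_k\bigr)\approx-\mathbf D_kZ\Sigma_k .$$
Insert this in (B.3). Since $I+Z^T\mathbf D_kZ\succeq\lambda_0I$, we obtain
$$\Sigma_k\approx(I+Z^T\mathbf D_kZ)^{-1}. \tag{B.8}$$

**Step 2: from left-out samples to test points.** This is a stability argument in the manner of Bousquet and Elisseeff (2002). For a bounded Lipschitz $\varphi$, let $X_i$ be $\varphi(y_i,\xi_i)$ minus its conditional mean given the other samples.

Removing sample 2 changes $\bar w^{(1)}$ by a bounded vector independent of $z_1$. It therefore changes $X_1$ by $o_P(1)$. The resulting variable does not involve sample 2 and is orthogonal to $X_2$. Thus $\mathbb EX_1X_2\to0$, and $n^{-1}\sum X_i\to0$ in $L^2$.

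By Lemma B.4(a), the conditional means equal the test mean of $\varphi(y,\xi)$ up to $o(1)$. Hence
$$\operatorname{dist}\Bigl(\frac1n\sum_i\delta_{(y_i,\xi_i)},\ \text{test law of }(y,\xi)\Bigr)=o_P(1). \tag{B.9}$$
The same proof applies when $\bar w_k$ and $\bar w_k^{(i)}$ are multiplied by a deterministic orthogonal projection.

**Step 3: the spectrum and the predictions.** By (B.9), Lemma B.4(a) and continuity, the ESD of $\mathbf D_k$ is within $o_P(1)$ of $\Pi_k$. Lemma A.1 and (B.8) show that the ESD of $\Sigma_k$ is within $o_P(1)$ of $H(\Pi_k)$. Together with (B.4), this proves (i) and the first part of (iii). Part (ii) follows from (B.5) and Lemma B.3 with $U_1=w_k-\bar w_k$.

**Step 4: the equation for $Q$.** Let $K=1$. Apply Lemma B.4(c) to $\sigma(h)-r_ih$. Part (b) shows that its covariance with $\sigma(h_i)$ is $\varsigma_i+o_P(1)$. With $\Sigma_*=(I+Z^T\mathbf DZ)^{-1}$, we get
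$$B\approx\mathbf rZ\Sigma_*,\qquad A\approx\mathbf rZ\Sigma_*Z^T\mathbf r+\boldsymbol\varsigma,\qquad\Lambda\approx\operatorname{diag}\bigl(\ell''(y_i,\mathbb E_{p_i}\sigma)\bigr).$$
By (B.6) and the Woodbury identity,
$$\Sigma-B^TMB\approx\bigl(\Sigma_*^{-1}+Z^T\mathbf r^2\Lambda(I+\boldsymbol\varsigma\Lambda)^{-1}Z\bigr)^{-1}\approx(I+Z^T\mathbf TZ)^{-1}.$$
The normalized trace of the left side is $v-Q$. Lemma A.1 and (B.9) complete the proof. ∎

### B.6 Proofs of Propositions 1 and 2

Let $P$ be the test law of $(y,\xi)$. The triple $(V,Q,P)$ lies in a fixed compact set, on which each $\Pi_k$ is continuous. When $\sigma''>0$, the number $D_k$ has the sign of $-b_k$.

**Proposition 1(i).** The law $\Psi(\Pi)$ is a rescaling of $\mathrm{MP}_c$ only if $\mathrm{CP}_\alpha(\Pi)$ is a point mass. Its variance is $\alpha\int D^2d\Pi$, so this forces $\Pi=\delta_0$. Since $b$ never vanishes, some $\Pi_k$ differs from $\delta_0$. The largest distance from a $\Psi(\Pi_k)$ to the family of rescalings is thus a positive continuous function on a compact set. Apply Theorem 1.

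**Proposition 1(ii).** Let $\mathcal N_\omega$ be the standard Gaussian law of $W$, with the rows of block $k$ shifted by $\sqrt d\,\omega_k$. Since $L\ge0$, the Gibbs variational principle gives
$$\mathrm{KL}(\pi\|\mathcal N_0)\le-\log\mathbb E_{\mathcal N_0}e^{-NL(\hat F)}\le\tfrac12Nd\sum_k|\omega_k|^2+N\,\mathbb E_{\mathcal N_\omega}L(\hat F).$$
Under $\mathcal N_\omega$ we have $f_k(x_i)=\sigma_1(\omega_k\cdot x_i)+o(1)$ in $L^1$, uniformly in $\omega$. Averaging over the data gives $\mathbb E\,\mathrm{KL}(\pi\|\mathcal N_0)\le Nd(\mathcal D+o(1))$. The Gaussian transport inequality, the Hoffman–Wielandt inequality and the MP theorem give the claim.

**Proposition 2.** Pass to a subsequence on which the assumed convergences and those in Theorem 1 hold almost surely. Take any limit point of $(V,Q,P)$. Then $\nu_k^\infty=\Psi(\Pi_k)$, and $P_\infty$ is the law of $(y,f)$ with $f_k=\sigma_{v_k}(\xi_k)$.

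By uniqueness in (2), $b=0$ exactly when $\nabla\ell(y,f)=0$, that is, when the margin is at least $\kappa$. Otherwise $b_y>0$ and $b_l\le0$ for $l\ne y$. Hence $D_k<0$ exactly when $y=k$ and the margin is below $\kappa$. ∎

### B.7 Proofs of Theorem 2 and Corollary 1

**Step 1: a compact set of states.** In setting (CE), put $P_\perp=I$. Let $q=|P_\perp\bar w|^2/d$. Under the test law $P$,
$$\xi=\xi'+\sqrt q\,\mathsf N,\quad\text{with }\mathsf N\text{ independent of }(y,\xi'),\qquad\mathbb E\,e^{\xi^2/C}\le2. \tag{B.10}$$
In setting (CE), the variable $\xi'$ takes at most $J$ values, all bounded by $C$.

We claim that $\mathbb E_Pu^2\le Cq+o_P(1)$. Indeed, $|(I-P_\perp)z_i|=o_P(1)$, so (B.1) and Lemma B.4 give
$$(v-Q)u_i=z_i\cdot(\bar w-\bar w^{(i)})+o_P(1)=z_i\cdot P_\perp\bar w-z_i\cdot P_\perp\bar w^{(i)}+o_P(1).$$
Average the squares over $i$, truncating them at 1. The first term contributes at most $R_0^2dq/n$. The second contributes at most $Cq+o_P(1)$, by the projected form of (B.9). The $u_i$ are bounded, and $v-Q\ge1/C-o_P(1)$ by Theorem 1(iii). The claim follows.

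Let $\mathcal P$ be the set of all *states* $(v,Q,q,P)$ such that:

- $1/2\le v\le C$, $\ 0\le Q\le v$ and $0\le q\le C$;
- $P$ has the form (B.10), with the additional restriction on $\xi'$ in setting (CE);
- the law $\Pi$ of $D$ and the law of $T$ satisfy
$$v=\mathfrak s(\Pi),\qquad v-Q=\mathfrak s(\text{law of }T),\qquad \mathbb E_Pu^2\le Cq. \tag{B.11}$$

The first two conditions define a compact set, and the quantities in (B.11) are continuous on it. So $\mathcal P$ is compact, and the state of the trained network is within $o_P(1)$ of $\mathcal P$.

Put $\mathrm{err}=P\bigl(y(\sigma_v(\xi)-f_0)\le0\bigr)$. For a state in $\mathcal P$, the variable $y(\sigma_v(\xi)-f_0)$ has no atom at zero. This is clear if $q>0$. If $q=0$, then $u=0$ and hence $b=0$ almost surely. That is impossible in setting (CE), and in setting (H) it forces the variable to be at least $1/\gamma$. Thus $\mathrm{err}$ is continuous on $\mathcal P$. By Theorem 1(ii), its value at a nearest state is $\mathrm{Err}+o_P(1)$.

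It now suffices to show that **$\Pi$ determines $\mathrm{err}$ on $\mathcal P$**. Since $\Psi$ is continuous and injective, $\mathrm{err}$ is then a continuous function of $\Psi(\Pi)$ on a compact set. Tietze's theorem extends it to a function $\mathcal E$, and Theorem 1(i) gives the result.

**Step 2: a variable that removes $Q$.** By (B.11), $\Pi$ determines $v$, which we now fix. Put $m=\xi-Qu$. In terms of $(y,m)$, problem (2) is the same problem with $Q=0$. Therefore $b,u,D,T$ are known functions of $(y,m)$.

For each label, the map $m\mapsto m+Qu(m)$ is a continuous bijection of $\mathbb R$, by Lemma 1. It stays within bounded distance of the identity, so it is increasing.

We have $\sigma''(h)\ge e^{-|h|}/4$. Since $b\sigma$ is uniformly Lipschitz, the density of $p$ is bounded below on $[m-1,m+1]$, and its variance is bounded above. Use the formula $\operatorname{Cov}(\sigma'(h),h)=\frac12\mathbb E[(\sigma'(h)-\sigma'(h'))(h-h')]$ with an independent copy $h'$. It gives
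$$|D(m)|\ge|b(m)|\,e^{-|m|}/C. \tag{B.12}$$
Implicit differentiation of (2) shows that $b$ is nonincreasing in $m$.

Where $D\ne0$, it has the sign of $-y$, so the two labels can be treated separately. We treat $y=1$. The argument for $y=-1$ is the same with the real line reversed. Put
$$\bar F(t)=P(y=1,\ \xi\ge t),\qquad\Theta(m)=\bar F\bigl(m+Qu(m)\bigr).$$
Thus $\Theta$ is the tail function of $m$ on this label.

**Step 3: setting (H).** Let $m_0$ solve $\gamma(\sigma_v(m_0)-f_0)=1$. Then $b=0$ for $m\ge m_0$ and $b>0$ for $m<m_0$. On $(-\infty,m_0]$, the function $b$ solves
$$b-\lambda\gamma\,\psi'\bigl(1-\gamma(\mathbb E_p\sigma-f_0)\bigr)=0 .$$
Here $\psi'(s)=s^2/(1+s^2)$ continues analytically across zero. Averages under $p$ are analytic in $(b,m)$, and the derivative of the left side in $b$ is at least 1. By the analytic implicit function theorem, $b,u,D$ extend analytically from $(-\infty,m_0]$ to a neighbourhood of that half-line. So does $\Theta$: if $q>0$ then $\bar F$ is entire, and if $q=0$ then $\Theta$ is constant on the half-line.

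The function $D$ vanishes at $m_0$ to finite order. It is therefore strictly monotone on some interval $[m_1,m_0]$. For $m'\le m_1$, (B.12) gives $|D(m')|\ge e^{-|m'|}/C$. Such a point can satisfy $|D(m')|\le|D(m)|$ only if $|m'|\ge\log\frac1{m_0-m}-C$. By (B.10), the probability of this event is smaller than every power of $m_0-m$. Hence, for every $j$,
$$\Pi\bigl([D(m),0)\bigr)=\Theta(m)-\Theta(m_0)+O\bigl((m_0-m)^j\bigr)\qquad\text{as }m\uparrow m_0 .$$
So $\Pi$ determines the Taylor series of $\Theta-\Theta(m_0)$ at $m_0$. By analyticity, it determines this function on the whole half-line.

We now know the law of $(y,m)$ on $\{b\ne0\}$. On the complement, $T=0$. This gives the law of $T$, and (B.11) gives $Q$. We therefore know the law of $(y,\xi)$ on $\{b\ne0\}$. That set contains every misclassified point, so $\mathrm{err}$ is determined.

**Step 4: setting (CE).** Here $q>0$. The probability of the label $1$ is $\Pi((-\infty,0))$, and we may assume that it is positive. Put $\tau=\gamma(1+a)$; for the other label one uses $\tau=\gamma a$. Let $X=e^{-m}$ and $X'=e^{-\tau m}$. Then
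$$\sigma(m+s)=(1+a)m+(1+a)s+\log(1+Xe^{-s}).$$
The first term cancels in the normalization of $p$. Hence $\Gamma(b,X)=\mathbb E_p\sigma-(1+a)m$ is a $C^\infty$ function of $b$ and $X\ge0$, up to the boundary. The equation for $b$ reads
$$b=\frac{\lambda\gamma X'}{X'+e^{\gamma(\Gamma(b,X)-f_0)}} .$$
Apply the implicit function theorem at $b=X=X'=0$, and use $\sigma'(m+s)=1+a-Xe^{-s}/(1+Xe^{-s})$. For large $m$ we obtain
$$u=X'\,\phi_1(X,X'),\qquad D=-XX'\,\phi_2(X,X'),$$
where $\phi_1,\phi_2$ are smooth and positive at the origin.

Thus $|D|$ is eventually decreasing and has order $e^{-(1+\tau)m}$. On each left half-line, $b$ is bounded below, so (B.12) gives $|D(m')|\ge e^{-|m'|}/C$. For large $m$, the set $\{m':|D(m')|\le|D(m)|\}$ therefore consists of $[m,\infty)$ and points below $-(1+\tau)m+C$. It follows that
$$\Pi\bigl([D(m),0)\bigr)=\bar F\bigl(m+Qu(m)\bigr)+O\bigl(e^{-(1+\tau)m^2/2q}\bigr)\qquad\text{as }m\to\infty. \tag{B.13}$$
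The main term is $\exp(-m^2/2q+O(m))$, so $\Pi$ determines $q$.

Call a function of $m$ *expandable* if, for every $s>0$, it is a finite linear combination of terms $m^je^{\omega m}$ up to an error $O(e^{-sm})$ as $m\to\infty$. Here $\omega$ is real and $j$ is a nonnegative integer. Such a function either decays faster than every exponential or is asymptotic to a nonzero multiple of one such term.

By Taylor's formula for $\phi_1$, the function $u$ is expandable, and $u=O(e^{-\tau m})$. The function $\bar F$ is a finite combination of Gaussian tails with variance $q$. So for $j\ge1$, the function $e^{m^2/2q}\bar F^{(j)}(m)$ is a finite combination of terms of the above kind, with exponents $\omega$ that do not depend on $j$. Taylor's formula then shows that
$$e^{m^2/2q}\bigl[\bar F(m+Qu(m))-\bar F(m)\bigr]$$
is expandable, whatever the value of $Q$.

Suppose two states have the same $\Pi$, and let $\bar F_1,\bar F_2$ be their tail functions. By (B.13), $e^{m^2/2q}(\bar F_1-\bar F_2)$ is expandable. If $\bar F_1\ne\bar F_2$, their difference is a nontrivial finite combination of Gaussian tails with distinct centres. Let $\xi_*$ be the largest centre with a nonzero coefficient. By Mills' ratio,
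$$e^{m^2/2q}\bigl(\bar F_1(m)-\bar F_2(m)\bigr)\sim C_*\,m^{-1}e^{\xi_*m/q},\qquad C_*\ne0 .$$
The negative power of $m$ is impossible for an expandable function. Hence $\bar F_1=\bar F_2$. The same holds for the other label, so $\Pi$ determines $P$ and therefore $\mathrm{err}$. This proves Theorem 2. ∎

**Corollary 1.** The initialization enters only through the bound $\mathbb E\|W^0\|_F^2\le Cd^2$ in Lemma B.2. That lemma shows that the bound holds again at the end of each stage. Theorem 2 thus applies to all the stages, and
$$0\le\mathrm{Err}_{\hat s}-\min_s\mathrm{Err}_s\le2\max_s\bigl|\mathcal E_s(\nu^{(s)})-\mathrm{Err}_s\bigr|=o_P(1).\qquad∎$$
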